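# One Bit per Gate: Output Gating in Random Networks and the Multidimensional Random Subset Sum Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching whole neurons on and off is the cheapest way to control a network with frozen weights. We determine how many such gates a random layer needs in order to imitate every synaptic matrix. The question is a form of the multidimensional random subset sum problem, which underlies the theory of structured lottery tickets. For Gaussian vectors in $\mathbb R^m$, the best known bound on the number of vectors whose subset sums approximate every point of $[-1,1]^m$ within $\varepsilon$ was cubic in $m$, while the lower bound was linear. We show that there is a sharp threshold at $m\log_2(\sqrt m/\varepsilon)$. The same threshold holds for the rank-one matrices contributed by random neurons. As a consequence, deleting only neurons from a random ReLU network of width $O(k^2\log(kL/\varepsilon))$ approximates every normalized network of width $k$ and depth $L$. For bounded depth and $\varepsilon\le1/k$, this is optimal up to a constant factor.

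*"The best of artists hath no thought to show / Which the rough stone in its superfluous shell / Doth not include."* Michelangelo, Sonnets (trans. J. A. Symonds).

## 1. Introduction

How much can be done with a network whose synapses cannot be changed, but whose neurons can be silenced? In their classification of attention mechanisms, Baldi and Vershynin [1] give an answer for networks that are wired by hand. Control of a synapse can be exchanged for control of a neuron, by routing the synapse through a dedicated twin neuron. Control of a neuron can in turn be obtained additively, by driving it into saturation, a technique they call multiplexing. They measure such circuits by their cardinal capacity, the binary logarithm of the number of functions computed.

Here we apply these ideas to networks that are dense and random. Such networks have no dedicated twins: each neuron touches all the synapses of the matrix it is meant to adjust. We show that they nevertheless use their gates with asymptotically full efficiency.

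There are two reasons to study this question. The first is the strong lottery ticket hypothesis, according to which a random network contains subnetworks that need no training. For the deletion of individual weights, it was proved by Malach et al. [2]. Pensia et al. [3] then obtained logarithmic overhead using Lueker's theorem on random subset sums of real numbers [4]. The deletion of neurons is less well understood. In shallow networks it is subject to the limitations of random features [2], and in a shallow bias-free setting it is exponentially less efficient than the deletion of weights [5]. On the positive side, da Cunha, d'Amore and Natale [6] obtained polynomial bounds for convolutional networks by deleting filters and blocks of weights. Williams et al. [7] proved universality when only the biases are learned, with very large widths. Giannou et al. [8] showed that real-valued gains on about $k^2$ random neurons can reproduce a $k\times k$ matrix.

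The second reason is the probabilistic problem behind structured pruning. Removing a neuron changes many coordinates at once, so one needs Lueker's theorem in high dimension. Becchetti et al. [9] studied this multidimensional random subset sum problem and left a gap between $m\log(1/\varepsilon)$ and $m^3\log(1/\varepsilon)\log(m/\varepsilon)$. We close this gap, including the leading constant.

In Section 2, we reduce gating to subset sums and review what is known. In Section 3, we prove the sharp threshold for a single layer. In Section 4, we apply it to deep ReLU networks. The Appendix proves the isoperimetric inequality on which the threshold rests.

## 2. Gating in Random Layers: From Twin Neurons to Subset Sums

### 2.1. The Model

Consider $n$ linear neurons placed between $q$ inputs and $k$ outputs. Neuron $i$ has incoming weights $v_i\in\mathbb R^q$, outgoing weights $u_i\in\mathbb R^k$, and a $0/1$ gate on its output. If $S$ is the set of neurons whose gate equals 1, the layer computes the matrix
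$$Z_S=\sum_{i\in S}u_iv_i^{\top}.$$
We put $m=kq$ and identify $k\times q$ matrices with $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the operator norm. A target $y$ is *covered* if $\|Z_S-y\|_\infty\le\varepsilon$ for some $S$.

A random vector $v\in\mathbb R^q$ is called *$K$-regular* if $\mathbb E\,vv^\top=I$ and, for all unit vectors $x$ and all $s>0$:
$$\mathbb P(|\langle x,v\rangle|>s)\le 2e^{-s^2/K^2},\qquad \mathbb P(|\langle x,v\rangle|\le s)\le Ks.\tag{2.1}$$
Throughout, $k\ge q$, the $u_i$ are standard Gaussian, the $v_i$ are copies of a $K$-regular vector, and all these vectors are independent. Two examples, both with $K=2$, are worth keeping in mind:

1. **Vectors:** $q=1$ and $v\equiv1$. The summands are standard Gaussian vectors in $\mathbb R^m$, as in [9].
2. **Neurons:** $v$ is standard Gaussian. The layer is a Gaussian linear layer.

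### 2.2. Capacity

The layer computes at most $2^n$ matrices, so its cardinal capacity is at most $n$. By comparing volumes, covering $[-1,1]^m$ requires $n\ge m\log_2(1/\varepsilon)$, whatever the weights.

The twin neurons of [1] correspond to $u_i$ and $v_i$ lying on coordinate axes. With one twin for each binary digit of each entry, a designed layer meets the volume bound up to $O(m)$. The question is how close a random layer comes.

### 2.3. Random Subset Sums: Review

For $m=1$, Lueker [4] showed that $O(\log(1/\varepsilon))$ summands suffice. He followed the measure of the covered set as the summands are revealed one at a time.

In higher dimension, previous work relies on the second moment method. Dyer and Frieze [10] reach one given target with a number of summands linear in $m$, but only with exponentially small probability. Borst et al. [11] obtain constant probability with a superlinear number. To our knowledge, the best bound for covering all targets is that of [9]:
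$$n=O\!\big(m^3\log(1/\varepsilon)\,\log(m/\varepsilon)\big).\tag{2.2}$$
The authors of [9] point out that a direct extension of Lueker's argument guarantees only an exponentially small gain per summand. They leave open how to make this gain polynomial, which is what Proposition 3.7 does.

For $\pm1$ combinations of Gaussian vectors and the single target $0$, the sharp asymptotics are due to Turner, Meka and Rigollet [12]. Their result suggests the value of the threshold below, but it does not treat subset sums, other targets, or rank-one summands.

## 3. Capacity of a Single Gated Layer

### 3.1. The Threshold

For $0<\varepsilon\le1/2$, define:
$$\lambda=\ln(\sqrt m/\varepsilon),\qquad n_*=m\log_2(\sqrt m/\varepsilon).$$

**Theorem 3.1.** *For every $K\ge1$ and $0<\alpha<1$ there is an $m_0$ such that the following holds for all $m\ge m_0$ and all $0<\varepsilon\le1/2$.*

*(a) If $n\ge(1+\alpha)n_*$, then with probability at least $1-e^{-\sqrt k}$ every $y$ with $|y|\le Km\sqrt\lambda$ is covered. In particular, all of $[-1,1]^m$ is covered.*

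*(b) If $n\le(1-\alpha)n_*$, then the expected fraction of $[-1,1]^m$ that is covered is at most $\alpha$.*

**Remark 3.2.** When $\log(1/\varepsilon)\gg\log m$, we have $n_*=(1+o(1))\,m\log_2(1/\varepsilon)$. In this range a random layer is asymptotically as good as the best designed layer, and each gate supplies one full bit. For constant $\varepsilon$ the threshold is $(\frac12+o(1))\,m\log_2m$, so the volume bound is not tight.

**Remark 3.3.** The bound (2.2) was used in [9] to prove universality of a model of neural network evolution, with a number of genes cubic in the number $P$ of parameters. In that model the weights are a subset sum of Gaussian vectors. Thus $(1+o(1))P\log_2(\sqrt P/\varepsilon)$ genes are necessary and sufficient to approximate all weight vectors in $[-1,1]^P$.

To prove (a), we divide the neurons into three groups. The first, which contains almost all of them, covers a set of Gaussian measure at least $\lambda^{-m}$. The second raises this measure to $1-\lambda^{-m}$. The third removes the exceptions.

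In this section and in the Appendix, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We assume that $m$ is large in terms of $K$ and $\alpha$. Then $k\ge\sqrt m$ and $\lambda\ge\frac12\ln m$ are large as well.

### 3.2. Conditioning of the Incoming Weights

Let $V_S$ be the matrix with rows $v_i$, $i\in S$. Given the $v_i$, the rows of $\sum_{i\in S}\pm u_iv_i^\top$ are independent Gaussian vectors with covariance $V_S^\top V_S$. We therefore begin by bounding the singular values of $V_S$.

**Lemma 3.4.** *Let $8q\le j\le N$ and $r\ge N/j$. With probability at least $1-3r^{-j}$, the matrix $V=V_{[N]}$ satisfies $\|V\|\le C\sqrt{rj}$, and $s_{\min}(V_S)\ge cr^{-6}\sqrt j$ for all $S\subset[N]$ with $|S|\ge j$.*

*Proof.* For independent isotropic subgaussian rows, $\|V\|\le\sqrt N+C\sqrt q+z$ with probability at least $1-2e^{-cz^2}$ [13, Theorem 5.39]. Hence $\|V\|\le\Lambda\sqrt j$, where $\Lambda=C\sqrt r$, except with probability $2e^{-rj}\le2r^{-j}$.

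It is enough to consider $|S|=j$. Put $s=cr^{-6}$, and take an $(s/\Lambda)$-net of the unit sphere with at most $(3\Lambda/s)^q$ points. If $\|V\|\le\Lambda\sqrt j$ and $s_{\min}(V_S)<s\sqrt j$, then some $x$ in the net has $|V_Sx|\le2s\sqrt j$. At least half of the rows in $S$ then satisfy $|\langle x,v_i\rangle|\le3s$.

For fixed $x$ and $S$, this has probability at most $(12Ks)^{j/2}$ by (2.1). Since $q\le j/8$, the union bound gives:
$$(er)^j(3\Lambda/s)^{j/8}(12Ks)^{j/2}\le\big(Cr^{17/16}s^{3/8}\big)^j\le r^{-j},$$
provided the constant in $s$ is small enough. ∎

We call $V$ *good* when the conclusion of the lemma holds. Given a good $V$, every signed sum of at least $j$ summands has:
$$\text{density at most }\big(Cr^6/\sqrt j\big)^m.\tag{3.1}$$
Furthermore, every $|Z_S|$ is stochastically dominated by $C\sqrt{rj}\,|G|$, where $G$ is standard Gaussian in $\mathbb R^m$. We will use the standard bound $\mathbb P(|G|>\sqrt m+z)\le e^{-z^2/2}$.

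### 3.3. Below the Threshold

*Proof of Theorem 3.1(b).* We may take $n=\lfloor(1-\alpha)n_*\rfloor$, so that $2^n\le e^{(1-\alpha)m\lambda}$. Let $y$ be uniform on the cube. Each $S$ covers $y$ with probability at most $\varepsilon^m$.

If $\lambda>\ln^2m$, then $\varepsilon^m=e^{-(1-o(1))m\lambda}$ and the union bound suffices.

Otherwise, apply Lemma 3.4 with $N=n$, $j=\lceil m/\ln^2m\rceil$ and $r=2\ln^4m$. There are at most $(er)^j=e^{o(m)}$ sets with $|S|<j$, and together they contribute at most $e^{o(m)}2^{-m}$. By (3.1), given a good $V$, the remaining sets contribute at most:
$$2^n(2\varepsilon)^m\big(Cr^6/\sqrt j\big)^m\le e^{-\alpha m\lambda}(Cr^6\ln m)^m .$$
Both contributions tend to zero, as does the probability that $V$ is not good. ∎

### 3.4. Above the Threshold: Packing

Let $Q=[-\varepsilon/2,\varepsilon/2]^m$, and define:
$$A_i=\bigcup_{S\subset[i]}(Z_S+Q),\qquad\text{so that}\qquad A_{i+1}=A_i\cup(A_i+u_{i+1}v_{i+1}^\top).$$
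We measure these sets with the Gaussian measure $\nu=\mathcal N(0,m\lambda I)$.

**Lemma 3.5.** *For $N=\lceil(1+\alpha/2)n_*\rceil$, we have $\nu(A_N)\ge\lambda^{-m}$ with probability at least $1-2^{1-m}$.*

*Proof.* Let $r=\ln\lambda$ and $j=\lceil N/r\rceil$. A greedy choice gives a family $\mathcal C$ of subsets of $[N]$ whose pairwise symmetric differences have size at least $j$, and such that:
$$|\mathcal C|\ge2^N(eN/j)^{-j}\ge2^{n_*}=(\sqrt m/\varepsilon)^m.$$

Fix a good $V$ and write $Q_S=Z_S+Q$. Since $j\ge m\lambda/\ln\lambda$, the bound (3.1) is at most $m^{-m/2}$. For distinct $S,S'\in\mathcal C$, it follows that $\mathbb E\operatorname{vol}(Q_S\cap Q_{S'})\le\varepsilon^{2m}m^{-m/2}$. The diagonal terms sum to $|\mathcal C|\varepsilon^m\le|\mathcal C|^2\varepsilon^{2m}m^{-m/2}$. By Markov's inequality, except with probability $2^{-m}$:
$$\sum_{S,S'\in\mathcal C}\operatorname{vol}(Q_S\cap Q_{S'})\le2^{m+1}|\mathcal C|^2\varepsilon^{2m}m^{-m/2}.$$

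Since $rj\le2N$, each $Q_S$ lies in the centered ball of radius $Cm\sqrt\lambda$, except with probability $e^{-2m}$. Thus at least half of these cubes lie in the ball, except with probability $2e^{-2m}$. By the Cauchy–Schwarz inequality, their union has volume at least:
$$\frac{(|\mathcal C|\varepsilon^m/2)^2}{2^{m+1}|\mathcal C|^2\varepsilon^{2m}m^{-m/2}}=2^{-m-3}m^{m/2}.$$
On this ball, the density of $\nu$ is at least $(c/\sqrt{m\lambda})^m$. Hence $\nu(A_N)\ge(c/\sqrt\lambda)^m\ge\lambda^{-m}$. The three failure probabilities sum to at most $2^{1-m}$. ∎

### 3.5. Above the Threshold: Growth

The next lemma shows that $o(n_*)$ further neurons turn an exponentially small set into one with an exponentially small complement.

**Lemma 3.6.** *Let $T=\lceil C_1m\sqrt{\lambda\ln\lambda}\rceil$, with $C_1=C_1(K)$ large enough. Given any $A_N$ with $\nu(A_N)\ge\lambda^{-m}$, we have $\nu(A_{N+T})\ge1-\lambda^{-m}$ with probability at least $1-e^{-2\sqrt k}$.*

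To prove it, we rescale by $\eta=(m\lambda)^{-1/2}$. Then $\nu$ becomes the standard Gaussian measure $\gamma$, with density $\varphi$, and a summand becomes $Y=\eta uv^\top$. For a Borel set $A$, define the flux:
$$D_A(Y)=\int\mathbf 1_A(x)\,\mathbf 1_{A^c}(x+Y)\min\{\varphi(x),\varphi(x+Y)\}\,dx.$$
Directly from the definition:
$$D_A(Y)\le\gamma\big((A+Y)\setminus A\big),\qquad D_A(Y)\le\min\{\gamma(A),\gamma(A^c)\},\qquad D_{A^c}(Y)=D_A(-Y).\tag{3.2}$$

**Proposition 3.7 (Expansion).** *Suppose that $\min\{\gamma(A),\gamma(A^c)\}=e^{-a}$, with $a\le m\ln\lambda$. Then:*
$$\mathbb E\,D_A(Y)\ge c\,\rho(a)\,e^{-a},\qquad\text{where}\quad\rho(a)=\frac{\eta a}{\sqrt{\max\{a,q\}}}.$$

The proof is given in the Appendix. For $a\ge q$, the rate is $\eta\sqrt a$, which is of the same order as for a half-space.

*Proof of Lemma 3.6.* For $0<p<1$, put $\mu(p)=\min\{p,1-p\}$ and $h(p)=\mu(p)\,\rho(\ln(1/\mu(p)))$. We use the potential $\Psi(p)=\int_{1/2}^pds/h(s)$. Since $q\le\sqrt m$:
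$$\Psi(1-\lambda^{-m})-\Psi(\lambda^{-m})=2\int_{\ln2}^{m\ln\lambda}\frac{da}{\rho(a)}\le\frac2\eta\Big(\sqrt q\ln(2q)+2\sqrt{m\ln\lambda}\Big)\le Cm\sqrt{\lambda\ln\lambda}.\tag{3.3}$$

We claim that $h(s)\le2h(p)$ whenever $\mu(s)\le2\mu(p)$. If $\mu(s)\ge\mu(p)$, this holds because $\rho$ is increasing. If $\mu(s)=e^{-b}\mu(p)$ with $b>0$, put $a=\ln(1/\mu(p))\ge\ln2$. Since $\rho(a)/a$ is nonincreasing, $h(s)/h(p)\le e^{-b}(1+b/a)\le2$.

Now consider a step at which the current set $A$ has measure $p\in[\lambda^{-m},1-\lambda^{-m}]$. By (3.2) and the claim, the potential increases by at least:
$$W=\frac{D_A(Y)}{2h(p)}.$$
Put $\kappa=\rho(\ln2)=\eta\ln2/\sqrt q$. Then $0\le\kappa W\le1/2$, and by Proposition 3.7 the conditional mean of $W$ is at least some $c_0\in(0,1)$. Consequently, conditionally on the past:
$$\mathbb E\,e^{-\kappa W}\le1-\kappa\,\mathbb EW/2\le e^{-c_0\kappa/2}.$$

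Set $W=c_0$ once the measure has exceeded $1-\lambda^{-m}$. If this has not happened after $T$ steps, the sum of the $T$ values of $W$ is at most the right side of (3.3). For $C_1$ large enough, Markov's inequality bounds the probability of this event by:
$$\exp\!\big(C\kappa m\sqrt{\lambda\ln\lambda}-c_0\kappa T/2\big)\le\exp\!\big(-\kappa m\sqrt{\lambda\ln\lambda}\big)=2^{-\sqrt{k\ln\lambda}}\le e^{-2\sqrt k}.\qquad∎$$

### 3.6. Above the Threshold: Multiplexing

It remains to pass from almost all targets to all targets. We arrange the last neurons in blocks. In the manner of multiplexing, one block is selected and all the others are masked, so that each block provides an independent attempt at each target.

*Proof of Theorem 3.1(a).* Condition on $A=A_{N+T}$, and assume that $\nu(A^c)\le\lambda^{-m}$. Take $J=\lfloor\alpha\lambda/4\rfloor$ disjoint blocks of $m$ new neurons. In total we use $N+T+Jm\le(1+\alpha)n_*$ neurons.

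Let $Z$ be the sum over one block, and fix $y_0$ with $|y_0|\le(K+1)m\sqrt\lambda$. Apply Lemma 3.4 to the $m$ rows of the block, with $j=m$ and $r=\ln\lambda$. Its matrix is good except with probability $3(\ln\lambda)^{-m}$. Given a good matrix, $|Z|\le m\sqrt\lambda$ except with probability $(\ln\lambda)^{-m}$.

The part of $A^c$ inside the centered ball of radius $(K+2)m\sqrt\lambda$ has volume at most $(C\sqrt{m\lambda})^m\lambda^{-m}$. Combining this with (3.1) gives:
$$\mathbb P(y_0-Z\notin A)\le4(\ln\lambda)^{-m}+\Big(\frac{C\ln^6\lambda}{\sqrt\lambda}\Big)^m\le5(\ln\lambda)^{-m}.$$
By independence, all $J$ blocks fail for $y_0$ with probability at most $e^{-3m\lambda}$.

Now tile $\mathbb R^m$ by translates of $Q$. By comparing volumes, at most $(C\sqrt{m\lambda}/\varepsilon)^m\le e^{2m\lambda}$ tiles meet the ball $|y|\le Km\sqrt\lambda$. Except with probability $e^{-m\lambda}$, the center $y_0$ of each such tile has a block with $y_0-Z\in A$. The center is then within $\varepsilon/2$ of a subset sum in every coordinate, so the whole tile is covered.

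The total failure probability is at most $2^{1-m}+e^{-2\sqrt k}+e^{-m\lambda}\le e^{-\sqrt k}$. ∎

## 4. Capacity of Deep Gated Networks: Neuron Pruning

### 4.1. Upper Bound

Let $\mathcal F(k,L)$ be the class of functions
$$f=T_L\circ\mathrm{ReLU}\circ T_{L-1}\circ\cdots\circ\mathrm{ReLU}\circ T_1,$$
where $T_l(x)=W_lx+d_l$, the matrix $W_l$ is $k\times k$, and $\|W_l\|+|d_l|\le1$. After padding with zeros and rescaling, every ReLU network is a positive multiple of such a function.

The random network has layer sizes $k,n,k,n,\dots,n,k$, with $L$ wide layers. Its hidden neurons are ReLU units and its outputs are linear. All parameters are independent: the weights are $\mathcal N(0,2/\text{fan-in})$ and the biases are $\mathcal N(0,1)$.

**Theorem 4.1.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, $0<\varepsilon\le1$, and*
$$n\ge Ck^2\ln(kL/\varepsilon).$$
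*With probability at least $1-2Le^{-\sqrt k}$, for every $f\in\mathcal F(k,L)$ one can delete neurons from the wide layers so that the remaining network $F$ satisfies:*
$$\sup_{|x|\le1}|F(x)-f(x)|\le\varepsilon.$$

*Proof.* If the set $S$ is retained in a wide layer, the activation of the following layer is:
$$x\mapsto\beta+\sqrt{2/n}\sum_{i\in S}u_i\,\mathrm{ReLU}(\langle w_i,x\rangle+b_i),$$
where $u_i$, $\beta$ and $(\sqrt{k/2}\,w_i,b_i)$ are standard Gaussian.

Call neuron $i$ *open* if $|w_i|\le2$ and $b_i\ge4$. The bias of an open neuron keeps it in its linear range on the ball $|x|\le2$, so that it can play the role of a twin. A neuron is open with probability at least an absolute constant $p_0>0$. Except with probability $e^{-p_0n/8}+e^{-k}$, at least $p_0n/2$ neurons are open and $|\beta|\le k$. We condition on $\beta$ and on the set of open neurons, and we delete all the others.

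Conditioning on openness multiplies the two probabilities in (2.1), for the Gaussian vector $(\sqrt{k/2}\,w_i,b_i)$, by at most $1/p_0$. The second moments of its coordinates therefore remain between two absolute constants. By the symmetry of $w_i$, its second moment matrix remains diagonal. Hence there are numbers $s_1\asymp k^{-1/2}$ and $s_2\asymp1$ for which $v_i=(w_i/s_1,b_i/s_2)$ is $K$-regular, with $K$ an absolute constant.

Append to each $u_i$ an unused independent Gaussian coordinate, so that the summands are square matrices with $m=(k+1)^2$ entries. Ignoring the last row, on the ball $|x|\le2$ the layer computes:
$$x\mapsto\beta+\sqrt{2/n}\;Z_S\binom{s_1x}{s_2}.$$
To imitate $T_l$, we need $Z_S$ to be close to the matrix
$$y=\sqrt{n/2}\;\big[\,W_l/s_1,\ (d_l-\beta)/s_2\,\big],$$
completed by a row of zeros. Since $|W_l|\le\sqrt k$, we have $|y|=O(\sqrt{mn})$.

Put $\lambda=p_0n/(8m)$ and $\varepsilon'=\sqrt m\,e^{-\lambda}$. The number of open neurons is at least $\frac32m\log_2(\sqrt m/\varepsilon')$. After enlarging $K$, we also have $|y|\le Km\sqrt\lambda$. By Theorem 3.1(a) with $\alpha=1/2$, except with probability $e^{-\sqrt k}$, all such $y$ are covered to accuracy $\varepsilon'$. The resulting error on the ball $|x|\le2$ is $O(\sqrt m\,\varepsilon')$. This is at most $\varepsilon/L$ when $C$ is large enough.

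Finally, take a union bound over the $L$ wide layers. The maps $T_l$ and ReLU are 1-Lipschitz and preserve the unit ball. By induction, the error after $l$ stages is at most $l\varepsilon/L\le1$. Thus the input to each stage stays in the ball $|x|\le2$, and the final error is at most $\varepsilon$. ∎

**Remark 4.2.** Deletion can be replaced by the additive attention of [1]. All activations are bounded on the unit ball, so a sufficiently negative signal silences any neuron. Given a finite list of targets, add one attention input per target and connect it negatively to the neurons which that target deletes. The same frozen network then approximates whichever target is selected. In particular, tuning only the biases suffices at this width.

### 4.2. Lower Bound

The following capacity bound holds for all architectures and all weights.

**Proposition 4.3.** *Suppose that the subnetworks obtained by deleting neurons from a network with $N$ neurons approximate every $f\in\mathcal F(k,L)$ within $\varepsilon$ on the unit ball. Then $N\ge k^2\log_2(1/(4\varepsilon))$.*

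*Proof.* For each $W$ with $\|W\|\le1$, the class contains $x\mapsto Wx$ if $L=1$, and $x\mapsto\mathrm{ReLU}(Wx)$ if $L\ge2$. Note that $Wx=\mathrm{ReLU}(Wx)-\mathrm{ReLU}(-Wx)$. Thus two matrices whose functions are approximated by the same subnetwork satisfy $\|W-W'\|\le4\varepsilon$. The unit ball of the operator norm is therefore covered by $2^N$ balls of radius $4\varepsilon$. Comparing volumes gives $2^N(4\varepsilon)^{k^2}\ge1$. ∎

**Remark 4.4.** For bounded $L$ and $\varepsilon\le1/k$, the two bounds agree: $\Theta(k^2\log(1/\varepsilon))$ neurons are necessary and sufficient. The weight-pruning construction of [3] uses $O(k^2\log(kL/\varepsilon))$ gates per layer, placed on synapses. Theorem 4.1 shows that the same number of gates, up to a constant, can be placed on neurons.

## 5. Conclusion

Exchanging synaptic gating for output gating does not require dedicated twin neurons. Dense random neurons do the same work, and at high precision they do it at the rate allowed by cardinal capacity. This determines the threshold of the multidimensional random subset sum problem for Gaussian vectors. It also gives a strong lottery ticket theorem for neurons that has optimal size at bounded depth.

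Several questions remain. Our proofs establish that the gates exist and give no efficient way of finding them. Theorem 4.1 doubles the depth of the target and relies on nonzero random biases. Proposition 4.3 does not show that the number of neurons must grow linearly with $L$. Finally, we have not determined the second-order term of the threshold.

## 6. Appendix: Detailed Proof of Proposition 3.7

By (3.2) and the symmetry of $Y$, we may assume that $\gamma(A)=e^{-a}$, where $\ln2\le a\le m\ln\lambda$. We first show that a long random rotation leaves $A$ with good probability. We then cut the rotation into short pieces and compare each piece with the translation by $Y$. The subdivision of rotations is an idea of Kindler and O'Donnell [14].

We use three known inequalities.

**(I) Hypercontractivity** [15]. If $X$ and $X'$ are jointly Gaussian, each is standard, and their cross-covariance has operator norm at most $1/2$, then $\mathbb P(X\in A,\,X'\in A)\le\gamma(A)^{4/3}$.

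**(II) The entropy form of the geometric Brascamp–Lieb inequality** [16, 17]. Let $\mathrm{KL}$ denote relative entropy with respect to the standard Gaussian measure of the relevant space. If $\Pi$ is a random orthogonal projection, independent of $X$, with $\mathbb E\,\Pi\preceq\tau I$, then $\mathbb E_\Pi\,\mathrm{KL}(\Pi X)\le\tau\,\mathrm{KL}(X)$.

We recall the argument for this form. Relative entropy is the time integral of Fisher information along the Ornstein–Uhlenbeck semigroup, which commutes with projections. For a density $f$ with respect to $\gamma$, the Fisher information of the marginal is at most $\int|\Pi\nabla f|^2/f\,d\gamma$. Averaging over $\Pi$ and integrating in time gives the claim.

**(III) Chi-square tails** [18]. For $x$ standard Gaussian in $\mathbb R^k$, we have $\mathbb P\big(\big||x|^2-k\big|>2\sqrt{kz}+2z\big)\le2e^{-z}$.

### 6.1. Rotations

Since $\mathbb E|v|^2=q$ and $\mathbb E|v|^4\le Cq^2$, the Paley–Zygmund and Markov inequalities show that the event $\Omega=\{q/2\le|v|^2\le Cq\}$ has probability at least $c$. As $D_A\ge0$, it suffices to prove the proposition with $v$ conditioned on $\Omega$. We make this conditioning from now on.

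Put $w=v/|v|$. By (2.1) and isotropy, for every unit vector $\xi$:
$$\mathbb P\big(\langle\xi,w\rangle^2\ge c/q\big)\ge\tfrac12,\qquad\mathbb E\,ww^\top\preceq(C/q)I.\tag{6.1}$$

Let $X\sim\gamma$ be independent of $u$ and $v$. Define:
$$x=Xw,\qquad x_s=x\cos s+u\sin s,\qquad X_s=X+(x_s-x)w^\top.$$
Given $v$, the process $(X_s)$ is stationary with marginal law $\gamma$, by the rotation invariance of the pair $(x,u)$.

Put $\sigma=\eta|v|$, and define the small angle $\theta=\theta(v)$ by $\sin\theta\tan\theta=\sigma^2$. Then:
$$c\,\eta\sqrt q\le\theta\le C\eta\sqrt q=C/\sqrt{k\lambda}.$$
Finally, set:
$$\ell=\max\{1,a/q\},\qquad j=\Big\lceil\frac1{2\theta\sqrt\ell}\Big\rceil,\qquad t=j\theta.$$
Since $\ell\le k\ln\lambda$, the quantity $\theta\sqrt\ell$ is small. Hence:
$$\frac1{2\sqrt\ell}\le t\le\frac1{\sqrt\ell},\qquad j\le\frac{C}{\eta\sqrt{q\ell}}.\tag{6.2}$$

The first lemma says that the long rotation escapes from $A$, although it moves $X$ only by a matrix of rank one.

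**Lemma 6.1.** *There is a constant $c_1\in(0,1)$ such that $\mathbb P(X_t\notin A\mid X\in A)\ge\delta$, where $\delta=c_1a/(q\ell)$.*

*Proof.* Let $P$ be the Markov operator of the move $X\mapsto X_t$, and let $p$ be the probability in the statement. For fixed $v$, the move is an Ornstein–Uhlenbeck step in the variable $Xw$, with correlation $\cos t>0$. Thus $P$ is an average of self-adjoint positive semidefinite operators on $L^2(\gamma)$. Jensen's inequality for its spectral measure gives, for every integer $r\ge1$:
$$\langle\mathbf 1_A,P^r\mathbf 1_A\rangle\ge(1-p)^r\gamma(A).\tag{6.3}$$

Take $r=\lceil C_2q\ell\rceil$. Given the $r$ successive vectors $v$, the state after $r$ moves is $XM$ plus independent Gaussian noise, where:
$$M=\prod_{i=1}^r\big(I-(1-\cos t_i)w_iw_i^\top\big).$$
The $i$-th factor multiplies the squared length of a row vector with direction $\xi$ by $1-\sin^2t_i\,\langle\xi,w_i\rangle^2$. By (6.1) and (6.2), this number is at most $1-c/(q\ell)$ with conditional probability at least $1/2$.

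For a fixed unit row vector, Chernoff's bound shows that this happens at least $r/4$ times, except with probability $e^{-r/16}$. When $C_2$ is large, the length of the vector is then reduced to at most $1/4$. A $1/2$-net of the sphere with at most $5^q$ points now gives:
$$\mathbb P(\|M\|>1/2)\le5^qe^{-r/16}\le e^{-4a}.$$

When $\|M\|\le1/2$ we apply (I), and otherwise we use the trivial bound $\gamma(A)$. Together with (6.3), and using $a\ge\ln2$, this yields:
$$(1-p)^r\le e^{-a/3}+e^{-4a}\le e^{-a/6}.$$
Since $a\le r$, it follows that $p\ge a/(12r)$. ∎

### 6.2. Variation of the Gaussian Density

The next lemma says that $\varphi$ usually changes by only a bounded factor on each short piece of the rotation. A single event controls all the pieces.

**Lemma 6.2.** *There is a constant $C_3$ such that, conditionally on $X\in A$, with probability at least $1-\delta/2$:*
$$\Big||X_{(i+1)\theta}|^2-|X_{i\theta}|^2\Big|\le C_3\qquad\text{for all }0\le i<j.$$

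*Proof.* The derivative of $|X_s|^2$ is $(|u|^2-|x|^2)\sin2s+2\langle x,u\rangle\cos2s$. All the differences are therefore bounded by:
$$\Xi=2\theta\Big(t\,\big||x|^2-|u|^2\big|+|\langle x,u\rangle|\Big).$$

Put $z_0=\ln(24/\delta)$ and $z=C_4\ell+2z_0$. The vector $u$ is independent of $(X,v)$. Hence each of the events
$$\big||u|^2-k\big|>2\sqrt{kz_0}+2z_0,\qquad|\langle x,u\rangle|>|x|\sqrt{2z_0}$$
has conditional probability at most $2e^{-z_0}=\delta/12$.

Let $E$ be the event $\big||x|^2-k\big|>2\sqrt{kz}+2z$. The law of $X$ given $X\in A$ has relative entropy $a$. Apply (II) to the projection $X\mapsto Xww^\top$. By (6.1), the relative entropy of $Xw$, averaged over $v$, is at most $Ca/q$.

For each $v$, apply the variational inequality $\mathbb E\,g\le\mathrm{KL}+\ln\int e^g\,d\gamma$ with $g=(z/2)\mathbf 1_E$. Using (III) and averaging over $v$, we obtain:
$$\frac z2\,\mathbb P(E\mid X\in A)\le\frac{Ca}q+2e^{-z/2}.$$
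For $C_4$ large enough, this gives $\mathbb P(E\mid X\in A)\le\delta/3$. The three exceptional events thus have total conditional probability at most $\delta/2$. Outside them:
$$\Xi\le\frac C{\sqrt{k\lambda}}\Big(\frac{\sqrt{kz}+z}{\sqrt\ell}+(\sqrt k+\sqrt z)\sqrt{z_0}\Big).$$

If $a\ge q$, then $z_0\le C$ and $z\le C\ell$, so the expression in parentheses is at most $C(\sqrt k+\sqrt\ell)\le C\sqrt{k\ln\lambda}$.

If $a<q$, then $\ell=1$ and $z_0\le z\le C\ln(2q)\le C\min\{k,\lambda\}$, so the expression is at most $C\sqrt{k\lambda}$.

In both cases $\Xi\le C_3$. ∎

### 6.3. From Rotations to Translations

The last lemma compares a short rotation with a translation.

**Lemma 6.3.** *For each fixed $v\in\Omega$:*
$$\mathbb P\Big(X\in A,\ X_\theta\notin A,\ \big||X_\theta|^2-|X|^2\big|\le C_3\Big)\le C\,\mathbb E_u\,D_A(\eta uv^\top).$$

*Proof.* Let $\varphi_k$ and $g_\sigma$ be the densities of $\mathcal N(0,I_k)$ and $\mathcal N(0,\sigma^2I_k)$. By the choice of $\theta$, the joint density of $(x,x_\theta)$ at the point $(x,x')$ is:
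$$(\cos\theta)^{-k/2}\,g_\sigma(x'-x)\,(2\pi)^{-k/2}\exp\Big(-\frac{|x|^2+|x'|^2}{2(1+\cos\theta)}\Big).$$
Since $k\theta^2\le C/\lambda$, this is at most $2g_\sigma(x'-x)\sqrt{\varphi_k(x)\varphi_k(x')}$. When $\big||x'|^2-|x|^2\big|\le C_3$, the square root is at most $e^{C_3/4}\min\{\varphi_k(x),\varphi_k(x')\}$.

The matrices $X$ and $X_\theta$ share the component $X(I-ww^\top)$, which is independent of $(x,x_\theta)$. Multiply by its density and integrate over the event in the statement. The substitution $x'-x=\sigma u$, for which $\sigma uw^\top=\eta uv^\top$, gives the result. ∎

We can now combine the three lemmas.

*Proof of Proposition 3.7.* By Lemmas 6.1 and 6.2, with probability at least $\delta\gamma(A)/2$ the sequence $X_0,X_\theta,\dots,X_{j\theta}$ starts in $A$, ends outside $A$, and changes its squared norm by at most $C_3$ at each step. On this event, one of the $j$ steps passes from $A$ to $A^c$. By stationarity, Lemma 6.3 and (6.2):
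$$\frac\delta2\,\gamma(A)\le\frac C{\eta\sqrt{q\ell}}\;\mathbb E\,D_A(Y).$$
Since $\delta=c_1a/(q\ell)$ and $q\ell=\max\{a,q\}$, we conclude that $\mathbb E\,D_A(Y)\ge c\,\rho(a)\,e^{-a}$. ∎
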